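# On Linear Multipliers of Set-Valued Optimization: Wheels and Whirls

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fan is an odd, sublinear set-valued map with compact convex values. We determine all finite families of vectors on which every fan between Euclidean spaces has a linear selection. The answer depends only on the matroid of the family: series and parallel reductions must turn each component into a single element, a wheel or a whirl. We apply this to set optimization problems which are convex for the upper set relation and whose perturbations have least values with a fan as derivative. For this class we characterize the finite lists of criteria which always have one linear operator as a common Lagrange multiplier.

**Keywords.** Set optimization, Lagrangian duality, fan, linear selection, matroid.

## 1 Introduction and Preliminaries

In set optimization the values of a set-valued objective are compared as whole sets. Kuroiwa [10] developed a Lagrangian duality for the problem

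$$\text{(SP)}\qquad \begin{array}{ll}\text{Minimize}&F(x)\\ \text{subject to}&G(x)\cap(-K)\neq\emptyset,\end{array}$$

where $F:X\to2^Z$, $G:X\to2^Y$, and $K\subset Y$, $L\subset Z$ are ordering cones. His Lagrangian is $F(x)+T(y)$, with $y\in G(x)$ and $T$ a linear operator satisfying $T(K)\subset L$. He defined two relations,

$$A\le^l_LB\iff A+L\supset B,\qquad A\le^u_LB\iff A\subset B-L,$$

and obtained multipliers for the first; see [4, 5] for later developments. His multipliers have rank one, so each of them encodes a single scalar multiplier.

Here we use the second relation, and ask when one operator can carry the multipliers of several criteria at once. All vector spaces are finite-dimensional and Euclidean. The set-valued counterparts of linear maps for $\le^u_L$ are the odd fans of Ioffe [6, 7]. By a *fan* we mean a map $W:Y\to2^Z$ with nonempty compact convex values such that

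$$W(ty)=tW(y)\quad(t\in\mathbb R),\qquad W(y+y')\subset W(y)+W(y').$$

Section 4 reduces our question to the following one. *For which finite families $(y_i)$ does every fan $W$ admit a linear operator $T$ with $Ty_i\in W(y_i)$ for all $i$?*

Ioffe [6] related linear selections of fans to the Hahn–Banach extension property. Protasov [12] characterized the pairs of spaces for which all continuous subadditive maps, not necessarily odd, have linear selections. The closest work is that of Khovanskii and Novikov [8, 9], where graphs of fans appear as convex-concave subsets of projective space. They proved that a selection exists on any four directions of a plane, and on all of $Y$ when $\dim Y=\dim Z=2$. They conjectured that a selection on all of $Y$ always exists.

Theorem 2.1 answers the question for every finite family. The four-direction theorem is the first of an infinite series of positive cases, the wheels and whirls of matroid theory. Apart from elementary operations there are no others. In particular the conjecture is false, and the theorem tells exactly on which sets of directions its conclusion survives.

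The positive part uses a cyclic configuration of the kind known from the theory of biconvexity [1]. The negative part uses Šverák's idea [13] of penalizing the distance to a subspace with few rank-one tensors. We combine it with blending interpolation [3] and with two structure theorems for matroids.

We now fix the notation. The support function $h(y,u)=\max_{z\in W(y)}\langle u,z\rangle$ of a fan is sublinear in each variable and satisfies $h(-y,-u)=h(y,u)$. We call such functions *even bisublinear*. Each of them comes from a fan and satisfies $h(ty,u)=h(y,tu)$ for all real $t$. Exchanging the variables gives the *transposed fan*

$$W^*(u)=\{y^*\in Y\mid\langle y^*,y\rangle\le h(y,u)\text{ for all }y\in Y\}.$$

Let $(y_i)_{i\in E}$ be a finite family spanning $Y$. Its *Gale dual* is a family $(u_i)_{i\in E}$ spanning a space $U$ such that the vectors $(\langle z,u_i\rangle)_i$, $z\in U$, are exactly the linear relations among the $y_i$. Equivalently,

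$$\sum_{i\in E}y_i\otimes u_i=0,\qquad\dim Y+\dim U=|E|.$$

We use the matroid terminology of [11].

- A *parallel pair* is a pair of nonzero proportional members, and a *triangle* is a minimal dependent triple. *Series pairs* and *triads* are the parallel pairs and triangles of the Gale dual.
- To *contract* a member is to delete it from the Gale dual. *Minors* arise by deletions and contractions.
- Put $Y_A=\operatorname{span}\{y_i\mid i\in A\}$ and $\kappa(A)=\dim(Y_A\cap Y_{E\setminus A})$. The Gale dual has the same $\kappa$, and $\dim Y_A+\dim U_A=|A|+\kappa(A)$.
- The *components* are the minimal nonempty $A$ with $\kappa(A)=0$. A connected family is *3-connected* if $\kappa(A)\ge2$ whenever $|A|,|E\setminus A|\ge2$.
- The family is *uniform* if any $\dim Y$ members form a basis.

The tensor $\sum_{i\in A}y_i\otimes u_i$, viewed as a map $U\to Y$, has image $Y_A\cap Y_{E\setminus A}$. Hence its rank is $\kappa(A)$.

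A family of $2r$ pairwise nonparallel vectors, $r\ge2$, is a *wheel or whirl* if, after reordering and rescaling, it has the form

$$s_k,\qquad s_k-\lambda_ks_{k+1}\qquad(k\in\mathbb Z/r\mathbb Z),\tag{1}$$

with $s_1,\dots,s_r$ linearly independent and all $\lambda_k\ne0$. These are exactly the real representations of the wheel and whirl matroids. They are 3-connected. They are uniform only for $r=2$, which is the case of four directions in a plane.

We use two known results.

**(M1)** (Tutte [14]; see [11, §8.8].) A 3-connected matroid with at least five elements, each of which lies in a triangle and in a triad, is a wheel or a whirl.

**(M2)** (Cunningham and Edmonds [2]; see [11, §§7.1, 8.3].) Suppose that a connected matroid has no parallel or series pair and is not 3-connected. Then it has a minor which is a 2-sum of two 3-connected matroids with at least four elements each. Both summands are isomorphic to minors of the 2-sum.

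## 2 Duality of Linear Selections

**Definition 2.1 (Selection and Extension Properties)** A finite family $(y_i)_{i\in E}$ in $Y$ is said to have

(i) the *selection property* if, for every space $Z$ and every fan $W:Y\to2^Z$, there is a linear $T:Y\to Z$ with $Ty_i\in W(y_i)$ for all $i$;

(ii) the *extension property* if, moreover, for any one index $k$ the value $Ty_k$ can be prescribed arbitrarily in $W(y_k)$.

A fan can be restricted to a subspace or composed with a projection. Hence we may always assume that the family spans $Y$.

**Definition 2.2 (Tame Family)** A *reduction* deletes one member of a parallel pair or contracts one member of a series pair. A family is said to be

(i) *tame* if reductions turn each component into a single element, a wheel or a whirl;

(ii) *series-parallel* if reductions turn each component into a single element.

The following is our main theorem.

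**Theorem 2.1 (Classification)** *A finite family of vectors has*

(i) *the selection property if and only if it is tame;*

(ii) *the extension property if and only if it is series-parallel.*

We prove sufficiency in this section and necessity in the next.

**Proposition 2.1 (Dual Form)** *The family $(y_i)$ has the selection property if and only if*

$$\sum_ih(y_i,v_i)\ge0\tag{2}$$

*for every space $Z$, every even bisublinear $h$ on $Y\times Z$ and all $v_i\in Z$ with $\sum_iy_i\otimes v_i=0$. It has the extension property if and only if, for the same data and every $k$,*

$$\sum_{i\ne k}h(y_i,v_i)\ge h(y_k,-v_k).\tag{3}$$

*In both cases it is enough to take for $(v_i)$ the Gale dual.*

*Proof.* The subspace $\{(Ty_i)_i\mid T\text{ linear}\}$ of $Z^E$ has orthogonal complement $\{(v_i)\mid\sum y_i\otimes v_i=0\}$. A compact convex set meets a subspace if and only if its support function is nonnegative on the orthogonal complement. Applying this to $\prod_iW(y_i)$ gives (2). Replacing the $k$-th factor by each of its points gives (3).

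If $\sum y_i\otimes v_i=0$, then $v_i=Su_i$ for a linear map $S:U\to Z$. The function $h(y,Su)$ is again even bisublinear, which proves the last statement. ∎

**Lemma 2.1** *Each of the two properties passes to Gale duals and minors, is unchanged by reductions, and holds for a family if it holds for all components.*

*Proof.* For the Gale dual, conditions (2) and (3) are symmetric in the two families, because $h(y,-u)=h(-y,u)$. Both properties clearly pass to subfamilies. Adding a vector parallel to a member changes nothing, because $W(ty)=tW(y)$. Duality gives the corresponding statements for contraction and for series pairs. Finally, $Y$ is the direct sum of the spans of the components, so operators chosen on these spans combine. ∎

*Proof of sufficiency in Theorem 2.1.* A single vector has both properties. By Lemma 2.1 it remains to prove (2) for the family (1). Suppose that

$$\sum_ks_k\otimes v_k+\sum_k(s_k-\lambda_ks_{k+1})\otimes w_k=0.$$

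Then $\lambda_kw_k=v_{k+1}+w_{k+1}$ for all $k$. Subadditivity in the first variable and then in the second gives

$$\begin{aligned}h(s_k,w_k)&\le h(s_k-\lambda_ks_{k+1},w_k)+h(s_{k+1},\lambda_kw_k)\\&\le h(s_k-\lambda_ks_{k+1},w_k)+h(s_{k+1},v_{k+1})+h(s_{k+1},w_{k+1}).\end{aligned}$$

On summing over $k$, the terms $h(s_k,w_k)$ cancel and (2) remains. ∎

**Corollary 2.1** *A family of nonzero, pairwise nonparallel vectors in $\mathbb R^m$ with the selection property has at most $2m$ members. This bound is attained for every $m\ge2$.*

*Proof.* We use induction on the rank and may assume that the family is connected. Single elements satisfy the bound, and wheels and whirls attain it. In any other case Theorem 2.1 gives a series pair $\{i,j\}$. Every triangle through $i$ contains $j$. There is at most one such triangle, since two would produce a third which avoids $j$. Contracting $i$ therefore lowers the rank by one and creates at most one parallel pair. Delete one member of that pair, if it exists, and apply the induction hypothesis. ∎

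**Corollary 2.2** *Let $(z_i^*)$ be a tame family in $Z$. Suppose that each value of a fan $W:Y\to2^Z$ has the form $\{z\mid\alpha_i\le\langle z_i^*,z\rangle\le\beta_i\text{ for all }i\}$, with bounds depending on the value. Then there is a linear $T$ with $Ty\in W(y)$ for all $y\in Y$.*

*Proof.* Choose $T$ with $T^*z_i^*\in W^*(z_i^*)$ for all $i$. Then $\langle\pm z_i^*,Ty\rangle\le h(y,\pm z_i^*)$ for all $i$ and $y$. ∎

For octagons in a plane this is [9, Proposition 3].

## 3 Obstructions to Linear Selections

In this section $Y$ and $U$ have dimension at least two. Unless stated otherwise, functions are continuous and positively homogeneous of degree one in each vector variable. *Smooth* means $C^\infty$ away from the origin. A function $g(y,u)$ is *$y$-smooth* if it is smooth in $y$ and its $y$-derivatives are jointly continuous.

We use two elementary facts. First, a function which is convex near every nonzero point is sublinear. Indeed, it is convex on all lines missing the origin, and hence on all lines by continuity. For smooth $f$ put

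$$\|f\|=\max\{|D^2f(y)[\xi,\xi]|\ :\ y,\xi\text{ orthonormal}\}.$$

For orthonormal $y,\xi$, the number $D^2f(y)[\xi,\xi]$ equals $1$ if $f=|\cdot|$, and it is positive if $f$ is any norm given by an inner product. Thus $f+\varepsilon|\cdot|$ is sublinear if $\|f\|\le\varepsilon$. Also, any smooth $f$ becomes sublinear after adding a large multiple of an inner product norm.

Second, let $\rho$ be a smooth probability density on $SO(Y)$. The *average*

$$\tilde g(y,u)=\int g(Qy,u)\rho(Q)\,dQ$$

is $y$-smooth. It tends to $g$ uniformly on unit vectors as the support of $\rho$ shrinks to the identity. If $g(\cdot,u)$ is sublinear for a given $u$, so is $\tilde g(\cdot,u)$. If $g$ is sublinear in $u$ for all $y$, so is $\tilde g$.

All our counterexamples come from the next result. It says that convexity in $y$ has to be checked only on a small set.

**Proposition 3.1 (Obstruction)** *Let $\sum_iy_i\otimes u_i=0$ in $Y\otimes U$, and let $V=\operatorname{span}\{y_i\otimes u_i\}$. Let $\Gamma\subset Y$ and $\Gamma'\subset U$ be closed cones, not necessarily convex, such that*

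$$0\ne y\otimes u\in V\ \Longrightarrow\ y\in\Gamma,\ u\in\Gamma'.$$

*Assume that a $y$-smooth function $e$ on $Y\times U$ satisfies the following:*

(i) *$e(y,\cdot)$ is sublinear for every $y\in Y$;*

(ii) *for every $u\in\Gamma'$, the function $e(\cdot,u)$ agrees on $\Gamma$ with a sublinear function on $Y$;*

(iii) *$\sum_i\big(e(y_i,u_i)+e(-y_i,-u_i)\big)<0$.*

*Then $(y_i)$ does not have the selection property.*

*Proof.* Fix $\varepsilon>0$. The function $N(y,u)=\operatorname{dist}(y\otimes u,V)$ is a seminorm in each variable. We first prove a claim.

*Claim.* If $q$ is $y$-smooth and $\|q(\cdot,u)\|<\varepsilon$ for all unit $u\in\Gamma'$, then $q+\varepsilon|y||u|+RN$ is sublinear in $y$ for all large $R$.

Only the unit vectors $u$ with $\|q(\cdot,u)\|\ge\varepsilon$ need attention. They form a compact set disjoint from $\Gamma'$. On this set $N(\cdot,u)$ is an inner product norm depending continuously on $u$. Hence $D_y^2N(y,u)[\xi,\xi]$ has a positive lower bound there, over all orthonormal $y,\xi$. This proves the claim. It also holds with the two variables exchanged.

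By a partition of unity, choose finitely many unit vectors $v_l\in\Gamma'$ and smooth functions $\beta_l\ge0$ on $U$ such that, for every unit $u\in\Gamma'$,

$$\sum_l\beta_l(u)=1,\qquad\|e(\cdot,u)-e(\cdot,v_l)\|<\varepsilon\ \text{ whenever }\beta_l(u)\ne0.$$

By (ii), there are sublinear functions $f_l$ equal to $e(\cdot,v_l)$ on $\Gamma$. Define

$$H(y,u)=e(y,u)+\sum_l\beta_l(u)\big(f_l(y)-e(y,v_l)\big)+\varepsilon|y||u|+RN(y,u).$$

The term $\sum_l\beta_l(u)f_l(y)$ is sublinear in $y$, and the claim applies to $q=e-\sum_l\beta_l(u)e(y,v_l)$. So $H$ is sublinear in $y$ for large $R$.

The term $e$ is sublinear in $u$. The sum over $l$ is $u$-smooth and vanishes for $y\in\Gamma$. By the claim with the variables exchanged, $H$ is also sublinear in $u$ for large $R$.

Thus $h(y,u)=H(y,u)+H(-y,-u)$ is even bisublinear, and

$$h(y_i,u_i)=e(y_i,u_i)+e(-y_i,-u_i)+2\varepsilon|y_i||u_i|.$$

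For small $\varepsilon$ this violates (2). ∎

**Proposition 3.2 (Five Directions)** *Five pairwise nonparallel vectors in a plane do not have the selection property.*

*Proof.* We may take the $y_i$ to be unit vectors in $Y=\mathbb R^2$. Write $y^\perp$ for $y$ rotated by a right angle, and let $U$ be the space of symmetric $2\times2$ matrices. Symmetric 3-tensors on $Y$ form a space of dimension four. So $\sum\mu_iy_i^{\otimes3}=0$ for some $\mu\ne0$.

Put $u_i=\mu_i\,y_i^\perp(y_i^\perp)^{\mathsf T}$. Then $\sum y_i\otimes u_i=0$ and $u_iy_i=0$. Hence $y\otimes u\in V$ implies $uy=0$. We take $\Gamma=Y$, and let $\Gamma'$ be the cone of singular matrices.

Choose an even smooth map $a$ from the unit circle to $Y$ with $a(y_i^\perp)=-\mu_iy_i$. For unit $y,w$ put

$$g_y(w)=\frac{\langle a(w)-a(y^\perp),y\rangle}{\langle w,y\rangle}.$$

The denominator has simple zeros at $w=\pm y^\perp$, where the numerator vanishes. So this function extends smoothly to all unit $y,w$. It is odd in $w$, and we extend it homogeneously in $w$. For unit $y$ define

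$$e_0(y,u)=\langle a(y^\perp),y\rangle\operatorname{tr}u+g_y(uy)+R|uy|,\qquad R=\max_y\|g_y\|,$$

and extend homogeneously in $y$. This function is sublinear in $u$.

A singular $u$ has the form $\tau ww^{\mathsf T}$ with $|w|=1$. Then $uy=\tau\langle w,y\rangle w$, and therefore

$$e_0(y,u)=\tau\langle a(w),y\rangle+R|uy|.$$

This is sublinear in $y$. It also gives $e_0(y_i,u_i)=e_0(-y_i,-u_i)=-\mu_i^2$. Proposition 3.1 applies to a sufficiently close average $e=\tilde e_0$. ∎

From now on $(u_i)$ is the Gale dual of $(y_i)$.

**Lemma 3.1 (Rank-One Tensors)** *Let $(y_i)$ be 3-connected and not uniform, with at least four members. Then every rank-one tensor in $V$ is a multiple of some $y_k\otimes u_k$.*

*Proof.* Let $C\subset\mathbb R^E$ consist of the vectors $(\langle\xi,y_i\rangle)_i$, $\xi\in Y$. It is the space of relations among the $u_i$, and has dimension $r=\dim Y$. We multiply vectors of $\mathbb R^E$ coordinatewise. For $c\in\mathbb R^E$, the rank of $t(c)=\sum c_iy_i\otimes u_i$ is the codimension in $C$ of

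$$C_c=\{v\in C\mid cv\in C\}.$$

Suppose that this rank is one. Let $s$ be a number different from all $c_i$. Then $(c-s)C_c$ is a hyperplane of $C$, and multiplication by $(c-s)^{-1}$ maps it into $C$. So $t((c-s)^{-1})$ has rank at most one.

Multiply this tensor by $c_k-s$ and let $s\to c_k$. We obtain $\kappa(A)\le1$ for the level set $A=\{i\mid c_i=c_k\}$. By 3-connectivity, each level set has one element or omits at most one element. If a level set omits at most one element, the assertion follows from $\sum y_i\otimes u_i=0$.

Otherwise all $c_i$ are distinct. Requiring successively $v,cv,\dots,c^{r-2}v\in C_c$ imposes at most $r-1$ linear conditions on $v\in C$. Hence there is $v\ne0$ such that $p(c)v\in C$ for all polynomials $p$ of degree less than $r$.

If $v$ had at most $r$ nonzero coordinates, $C$ would contain a coordinate vector, and some $u_i$ would be zero. This is impossible in a connected family. So the vectors $p(c)v$ form a space of dimension $r$, which must be $C$. As no $y_i$ is zero, no coordinate of $v$ is zero. Thus every nonzero vector in $C$ has fewer than $r$ zero coordinates. This means that the family is uniform, a contradiction. ∎

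**Proposition 3.3 (3-Connected Families)** *A 3-connected family with at least four members and with the selection property is a wheel or a whirl.*

*Proof.* Neither the family nor its Gale dual has a parallel pair. If the family is uniform with four members, it is a whirl. If it is uniform with more members, then it or its Gale dual has five directions in a plane as a minor. This is excluded by Lemma 2.1 and Proposition 3.2.

Suppose therefore that the family is not uniform and is not a wheel or whirl. Then $\dim Y,\dim U\ge3$. By Lemma 3.1 we may take $\Gamma=\bigcup_i\mathbb Ry_i$ and $\Gamma'=\bigcup_i\mathbb Ru_i$.

*Step 1: a matrix of negative trace.* We define two spaces of $E\times E$ matrices. In $\mathcal P$, the $j$-th column is a sum of relations among the $y$'s, each supported on a triangle containing $j$. In $\mathcal Q$, the $i$-th row is a sum of relations among the $u$'s, each supported on a triad containing $i$.

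Suppose that the identity matrix is $P+Q$ with $P\in\mathcal P$ and $Q\in\mathcal Q$. For each $k$ we have $P_{kk}\ne0$ or $Q_{kk}\ne0$. In the first case $P_{ik}\ne0$ for some $i\ne k$, because $y_k\neq0$. Then also $Q_{ik}=-P_{ik}\ne0$. Hence $k$ lies in a triangle and in a triad. The second case is symmetric. By (M1) the family is a wheel or whirl, contrary to our assumption.

So the identity is not in $\mathcal P+\mathcal Q$. There is therefore a matrix $(\phi_{ij})$ orthogonal to $\mathcal P+\mathcal Q$ with $\sum_i\phi_{ii}<0$.

*Step 2: sublinear rows and columns.* Fix $j$ and a linear form $\ell$ with $\ell(y_j)=\phi_{jj}$. If $i,i',j$ are distinct and $y_{i'}=\alpha y_i+\beta y_j$, then orthogonality to $\mathcal P$ gives

$$\phi_{i'j}-\ell(y_{i'})=\alpha\big(\phi_{ij}-\ell(y_i)\big).$$

Hence there is a smooth odd function $\psi$ on $Y/\mathbb Ry_j$ with $\psi(y_i)=\phi_{ij}-\ell(y_i)$ for all $i$. By Lemma 3.1, $N(\cdot,u_j)=\operatorname{dist}(\,\cdot\otimes u_j,V)$ is an inner product norm on this quotient. So $f_j=\ell+\psi+RN(\cdot,u_j)$ is sublinear on $Y$ for large $R$.

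The same argument applies to the rows. With one common $R$, we get sublinear functions $f_j$ on $Y$ and $g_i$ on $U$ such that

$$f_j(\pm y_i)=g_i(\pm u_j)=\pm\phi_{ij}+RN(y_i,u_j).$$

*Step 3: the obstruction.* Choose smooth functions $\alpha_i\ge0$ on $Y$ with $\alpha_i(y_i)=1$ which vanish on the other rays of $\Gamma$. Put

$$e(y,u)=\sum_i\big(\alpha_i(y)g_i(u)+\alpha_i(-y)g_i(-u)\big).$$

This function is $y$-smooth and sublinear in $u$. On $\Gamma$ we have $e(y,\pm u_j)=f_j(\pm y)$. Moreover $e(y_i,u_i)=e(-y_i,-u_i)=\phi_{ii}$. By Proposition 3.1 the selection property fails. ∎

**Proposition 3.4 (Two Wheels or Whirls)** *If the matroid of $(y_i)$ is a 2-sum of two matroids, each a wheel or a whirl, then $(y_i)$ does not have the selection property.*

*Proof.* Let $E=A\cup B$ be the corresponding partition, so that $\kappa(A)=1$. Then

$$\sum_{i\in A}y_i\otimes u_i=-y_0\otimes u_0,\qquad\sum_{i\in B}y_i\otimes u_i=y_0\otimes u_0,\tag{4}$$

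where $y_0$ spans $Y_A\cap Y_B$ and $u_0$ spans $U_A\cap U_B$. The family $(y_i)_{i\in A\cup\{0\}}$ represents the first summand. Its Gale dual is $(u_i)_{i\in A\cup\{0\}}$, because $\dim Y_A+\dim U_A=|A|+1$. The same holds for $B$, with $-u_0$ in place of $u_0$.

*Step 1: rank-one tensors.* Let $V_A=\operatorname{span}\{y_i\otimes u_i\mid i\in A\}$, and define $V_B$ likewise. We have:

$(*)$ If $y\otimes u$ and $\bar y\otimes\bar u$ are nonzero elements of $V_A$, then $y,\bar y$ are parallel exactly when $u,\bar u$ are parallel.

If $\dim Y_A\ge3$, this follows from Lemma 3.1. If $\dim Y_A=2$, then $\dim V_A\le3$, so a nonzero bilinear form on $Y_A\times U_A$ vanishes on $V_A$. This form is nondegenerate, because a product of two nonzero linear forms vanishes on at most two of the four pairs $(y_i,u_i)$. This proves $(*)$. The same holds for $V_B$.

Choose inner products and orthogonal decompositions

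$$y=sy_0+y'+y'',\qquad u=tu_0+u'+u''$$

with $y'\in Y_A$, $y''\in Y_B$, $u'\in U_A$ and $u''\in U_B$. Put

$$N_A=\operatorname{dist}\big((y-y'')\otimes(u-u''),V_A\big),\qquad N_B=\operatorname{dist}\big((y-y')\otimes(u-u'),V_B\big).$$

Then $N_A=0$ on $Y_B\times U_B$ and $N_B=0$ on $Y_A\times U_A$. The four functions $N_A$, $N_B$, $|y'||u''|$ and $|y''||u'|$ are seminorms of $y\otimes u$ which vanish on $V$.

Suppose that $0\ne y\otimes u\in V$ with $y'\ne0$ and $y''\ne0$. Then $u\in\mathbb Ru_0$, and $N_A(y,u)=0$ contradicts $(*)$. The same argument applies with $y$ and $u$ exchanged. So we may take

$$\Gamma=Y_A\cup Y_B,\qquad\Gamma'=U_A\cup U_B.$$

*Step 2: two bisublinear functions.* Let $\delta_0>0$ be the least of the numbers $|y_i'|/|y_i|$ ($i\in A$) and $|y_i''|/|y_i|$ ($i\in B$). Fix $0<\delta<\delta_0$ and put

$$S_A=\{y\in Y_A\mid|y|=1,\ |y'|=\delta\},\qquad S_B=\{y\in Y_B\mid|y|=1,\ |y''|=\delta\}.$$

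Consider the nonzero tensors $y\otimes u\in V_A$ with $y\in S_A$. If $\dim Y_A\ge3$, there are none, by Lemma 3.1. If $\dim Y_A=2$, there are at most two up to scalars, by $(*)$. In that case $y_0\otimes u_0$ is not in their span, since by $(*)$ a combination of both with nonzero coefficients has rank two. The same holds for $B$.

The spaces $Y_A\otimes U_A$ and $Y_B\otimes U_B$ meet only in $\mathbb R\,y_0\otimes u_0$. Hence there is a bilinear form $\varphi$ with $\varphi(y_0,u_0)=1$ which vanishes on all these tensors, for $A$ and for $B$. Fix $\varepsilon>0$ with $\varepsilon\sum_{i\in E}|y_i||u_i|<1$, and define

$$\begin{aligned}g_A&=\varphi+\varepsilon|y'||u|+RN_A+R'|y'||u''|,\\ g_B&=-\varphi+\varepsilon|y''||u|+RN_B+R'|y''||u'|.\end{aligned}$$

These functions and $g_0=\max(g_A,g_B)$ are sublinear in each variable.

Let $y\in S_A$ and $|u|=1$. For $u\in U_A$ we have $g_A-g_B=2\varphi+\varepsilon\delta+RN_A$. Since $\varphi=0$ wherever $N_A=0$ on this compact set, the difference is positive for large $R$. For $u\in U_B$ the difference contains the term $R'\delta|u''|$, and it is already positive where $u''=0$. So it is positive for large $R'$. The same reasoning applies to $S_B$. For suitable $R,R'$ and all nonzero $u\in\Gamma'$, we therefore have

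$$g_A>g_B\ \text{ for }y\in S_A,\qquad g_B>g_A\ \text{ for }y\in S_B.\tag{5}$$

*Step 3: gluing.* By compactness, (5) persists for unit $y$ in neighbourhoods of $S_A$ and $S_B$. Take averages with one density of small support. Then, for all $u\in\Gamma'$, we have $\tilde g_0=\tilde g_A$ on a fixed neighbourhood of $S_A$ in the unit sphere, and $\tilde g_0=\tilde g_B$ on a fixed neighbourhood of $S_B$.

Choose $\delta_1\in(\delta,\delta_0)$ close to $\delta$. Let $\theta:[0,1]\to[0,1]$ be a smooth cutoff equal to $0$ on $[0,\delta]$ and to $1$ on $[\delta_1,1]$. Put $\theta_A=\theta(|y'|/|y|)$, $\theta_B=\theta(|y''|/|y|)$ and

$$e=\theta_A\tilde g_A+\theta_B\tilde g_B+(1-\theta_A)(1-\theta_B)\tilde g_0.$$

This function is $y$-smooth and sublinear in $u$.

Let $u\in\Gamma'$. On $Y_A$ we have $\theta_B=0$. So, near every nonzero point of $Y_A$, the restriction of $e(\cdot,u)$ coincides with that of $\tilde g_A(\cdot,u)$ or of $\tilde g_0(\cdot,u)$. Hence $e(\cdot,u)$ is sublinear on $Y_A$, and likewise on $Y_B$. The formula

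$$f(y)=\inf\{e(p,u)+e(q,u)\mid p\in Y_A,\ q\in Y_B,\ p+q=y\}$$

extends both restrictions to a sublinear function on $Y$. This verifies (ii) of Proposition 3.1.

Finally, $e=\tilde g_A$ at $(y_i,u_i)$ and $(-y_i,-u_i)$ for $i\in A$, and $e=\tilde g_B$ at these points for $i\in B$. By (4),

$$\sum_{i\in A}g_A(y_i,u_i)+\sum_{i\in B}g_B(y_i,u_i)\le-2+\varepsilon\sum_{i\in E}|y_i||u_i|<-1.$$

Since $g_A$ and $g_B$ are even, (iii) holds for sufficiently close averages. Proposition 3.1 completes the proof. ∎

*Proof of necessity in Theorem 2.1.* (i) Let a family have the selection property, and reduce a component as far as possible. The result is connected and has the selection property. Either it is a single element, or it has at least four elements and no parallel or series pair.

Consider the second case. If the family is 3-connected, it is a wheel or whirl by Proposition 3.3. If it is not, (M2) gives a 2-sum as a minor. Its summands are wheels or whirls, by Lemma 2.1 and Proposition 3.3. This contradicts Proposition 3.4.

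(ii) By (i) and Lemma 2.1, it suffices to show that no wheel or whirl has the extension property. Suppose that one does. Place two copies of it in subspaces which meet exactly in the line through a common member $y_0$. Given a fan $W$, choose $z\in W(y_0)$. On each copy choose a selection with $Ty_0=z$. The two operators combine into one. So the union of the copies with $y_0$ removed has the selection property. This family is a 2-sum, which contradicts Proposition 3.4. ∎

## 4 Lagrangian Duality of u-Type Set Optimization

Fix finitely many nonzero criteria $z_i^*\in Z$ such that the cone

$$L=\{z\mid\langle z_i^*,z\rangle\ge0\text{ for all }i\}$$

is pointed and solid. Put $\sigma_i(A)=\max_{z\in A}\langle z_i^*,z\rangle$, the worst outcome in $A$ under the $i$-th criterion. Let $K\subset Y$ be a closed pointed solid convex cone, with dual cone $K^+$. For $b\in Y$, let $(\mathrm{SP}_b)$ be (SP) with the constraint $G(x)\cap(b-K)\ne\emptyset$. We consider problems which satisfy the following:

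(H1): $F$ has nonempty compact convex values.

(H2): for $(x_1,y_1),(x_2,y_2)\in\mathrm{Gr}(G)$ and $\lambda\in(0,1)$, there is $(x,y)\in\mathrm{Gr}(G)$ with
$$F(x)\le^u_L(1-\lambda)F(x_1)+\lambda F(x_2),\qquad y\le_K(1-\lambda)y_1+\lambda y_2.$$

(H3): for every $b$ near $0$, $(\mathrm{SP}_b)$ has a feasible point $x_b$ with $F(x_b)\le^u_LF(x)$ for all feasible $x$. Moreover, there is a fan $W:Y\to2^Z$ such that the Hausdorff distance between $F(x_b)$ and $F(x_0)+W(b)$ is $o(|b|)$.

Conditions (H1) and (H2) are those of [10] for the upper relation. For single-valued $F$, condition (H3) says that the least value is differentiable in $b$, and its negative derivative serves all criteria. The question is whether such an operator remains when the derivative is set-valued.

**Definition 4.1 (Common Multiplier)** An element $y^*\in K^+$ is said to be a *multiplier of the $i$-th criterion* if

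$$\sigma_i(F(x))+\langle y^*,y\rangle\ge\sigma_i(F(x_0))\quad\text{for all }(x,y)\in\mathrm{Gr}(G).$$

A linear operator $T:Y\to Z$ is said to be a *common multiplier* if $T^*z_i^*$ is a multiplier of the $i$-th criterion for every $i$.

A common multiplier $T_0$ satisfies $T_0(K)\subset L$. If $y_0\in G(x_0)\cap(-K)$, then $T_0y_0\in L\cap(-L)=\{0\}$. Hence $(x_0,y_0,T_0)$ is a saddle point of all the functions $\sigma_i(F(x)+T(y))$ at once, where $(x,y)\in\mathrm{Gr}(G)$ and $T(K)\subset L$.

**Theorem 4.1 (Simultaneous Strong Duality)** *Let the criteria be fixed, and let $X,Y,K,F,G$ range over all problems satisfying* (H1)–(H3). *Then the following hold.*

(i) *Every such problem has a common multiplier if and only if $(z_i^*)$ is tame.*

(ii) *In every such problem, each multiplier of each criterion $z_k^*$ equals $T^*z_k^*$ for a common multiplier $T$, if and only if $(z_i^*)$ is series-parallel.*

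*Proof.* Let $v_i(b)$ be the infimum of $\sigma_i(F(x))$ over the feasible set of $(\mathrm{SP}_b)$. This function is convex by (H2), and it is nonincreasing for $\le_K$. Let $h$ be the support function of $W$. By (H3),

$$v_i(b)=v_i(0)+h(b,z_i^*)+o(|b|).$$

An element $y^*$ is a multiplier of the $i$-th criterion exactly when $v_i(b)\ge v_i(0)-\langle y^*,b\rangle$ for all $b$. The multipliers therefore form the set $-\partial v_i(0)=-W^*(z_i^*)$. So $T$ is a common multiplier exactly when $-T^*z_i^*\in W^*(z_i^*)$ for all $i$. Theorem 2.1 gives both sufficiency statements.

Conversely, let $\Omega:Z\to2^{\mathbb R^m}$ be any fan. Put $X=Y=\mathbb R^m$ and $K=\mathbb R^m_+$, choose $a\in\operatorname{int}L$, and define

$$F(x)=\Omega^*(x)-R\Big(\sum_{j=1}^mx_j\Big)a,\qquad G(x)=\{x\}.$$

Then $F$ is a fan, so (H1) and (H2) hold. For large $R$ we have $F(k)\subset-L$ for all $k\in K$. If $x\le_Kb$, it follows that

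$$F(b)\subset F(x)+F(b-x)\subset F(x)-L.$$

Thus (H3) holds with $x_b=b$ and $W=F$. The fan $W^*$ differs from $\Omega$ by a linear map. So every fan which violates the selection or extension property of $(z_i^*)$ yields a problem which violates the corresponding assertion. Theorem 2.1 gives both necessity statements. ∎

**Corollary 4.1** *Take the facet normals of $L$ as the criteria, and consider problems satisfying* (H1)–(H3). *Then the following hold.*

(i) *For $Z=\mathbb R^3$, common multipliers always exist if and only if $L$ has at most four facets.*

(ii) *For $L=\{z\mid z_0\ge\max_{1\le k\le p}|z_k|\}$ they always exist, for every $p$.*

(iii) *For $L=\{z\mid z_0\ge|z_1|+|z_2|+|z_3|\}$ they can fail to exist.*

*Proof.* (i) The normals form a uniform family of rank three. Such a family is tame exactly when it has at most four members.

(ii) For $p=1$ the normals are independent. For $p\ge2$, the two normals belonging to each $k$ form a series pair. Contracting one member of each pair leaves a family of parallel vectors.

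(iii) The eight normals are dependent and contain no parallel pair, series pair or triangle. So they are not tame. ∎

The necessary conditions of Theorem 4.1 remain necessary for any larger class of problems, in particular when $W$ in (H3) is not required to be odd. We do not claim sufficiency for that larger class.
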